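# Short Proof Trees for Universal Constraints: The Least Degree of First-Order Provenance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Equivalent first-order sentences can have very different dual-indeterminate provenance polynomials. We ask how far rewriting a sentence can lower the least degree of a monomial, that is, the least number of tracked premises in a proof tree. For every non-valid universal sentence that holds almost surely in a sparse random database, with densities that avoid finitely many thresholds, we determine the optimal exponent exactly. It is attained by a backtracking search, and no first-order rewriting does better, even with arbitrary untracked built-in relations. In particular, no rewriting of "there is no 4-clique" has multilinear provenance. We also study the worst case, for denial constraints with binary atoms and no self-joins. The optimal exponent is then polynomially related to the pathwidth of the constraint if an untracked linear order is available, and to its tree-depth if there are no built-in relations.

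## 1 Introduction

**Provenance for first-order logic**, as developed by Grädel and Tannen [11], describes why a sentence holds in a finite structure by a polynomial whose indeterminates stand for positive and negative facts. Its monomials correspond to proof trees, and the exponents record how often a proof tree uses each literal. In their running example all coefficients and exponents are 1, and they point out that this fails in general [11, Sect. 4.2].

The polynomial depends on how the sentence is written, so one may hope to remove these complications by rewriting. For coefficients this is easy once an untracked linear order is available: insisting on the first true disjunct and the least witness makes proof trees unique. We ask the corresponding question for exponents and degrees.

- Can every first-order property be written so that each model has a proof tree that uses no fact twice?
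- How short can the proof trees of a given property be made?

The least degree of a monomial is the length of the shortest explanation, counted with repetitions. It is also the tropical value of the sentence when every tracked literal costs 1. For existential sentences it is bounded, so we consider universal sentences, which include functional dependencies and denial constraints.

**Results.** Let the facts of each relation $R$ over an $n$-element universe be present independently with probability $n^{-\alpha(R)}$, where $\alpha(R)>0$. Let $\varphi$ be a non-valid universal sentence that is almost surely true, and let $\alpha$ avoid finitely many hyperplanes determined by $\varphi$. We give an explicit number $\lambda$, the exponent of the best backtracking search for a violation, such that for every $\varepsilon>0$ the following hold almost surely (Theorem 1).

- A suitable universal rewriting of $\varphi$ has a monomial of degree at most $n^{\lambda+\varepsilon}$.
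- For any first-order rewriting, with any untracked built-in relations, all monomials have degree at least $n^{\lambda-\varepsilon}$.

The first question therefore has a negative answer. Every rewriting of "there is no $k$-clique", for $k\ge4$, has models in which every proof tree uses some single literal at least $n^{(k-3)/4-\varepsilon}$ times (Corollary 1).

For the worst case we consider the negation of a self-join-free conjunctive query with pattern graph $\Gamma$. With a linear order, or with arbitrary built-in relations, the optimal exponent is polynomially related to the pathwidth of $\Gamma$. Without built-in relations it is polynomially related to the tree-depth (Corollary 2). For a path with $m$ edges, degree $O(n^2)$ suffices with an order, while the exponent is at least $\lceil\log_2m\rceil$ without one.

**Earlier work.** Amsterdamer, Deutch, Milo and Tannen [1] minimise provenance over equivalent queries. They treat unions of conjunctive queries with disequalities, where degrees do not grow with the data. Jukna [14] studies the exponents of the monomials produced by monotone Boolean circuits.

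Technically closest are the lower bounds on the *size* of bounded-depth circuits and formulas for subgraph isomorphism. These are due to Rossman for cliques and paths [21, 22], to Li, Razborov and Rossman in terms of treewidth [17], and to Kush and Rossman in terms of tree-depth [16]. See [20] for nearly matching average-case upper bounds and [5, 18] for recent size bounds for related problems. We use the random structures and the planting of a pattern from this line of work, and Proposition 2 is a variant of Rossman's bounds on the number of minterms.

Size bounds do not answer our questions, because a large formula can have short proof trees. Indeed, excluding a path with $m$ edges requires bounded-depth formulas of size $n^{\Omega(\log m)}$ [22], although proof trees of quadratic size suffice. Our lower bound concerns a single proof tree, and its exponent does not depend on the polynomial that bounds the size of the formula. The two steps that make this possible are Propositions 1 and 3.

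## 2 Proof Trees and Their Cost

Let $\tau$ be a finite vocabulary of relation symbols of positive arity. We identify a $\tau$-structure $\mathfrak A$ on $[n]=\{1,\dots,n\}$ with its set of facts. A **background** is an arbitrary sequence of structures, one on each $[n]$, over a further finite relational vocabulary. Formulae are in negation normal form and may contain $\top$ and $\bot$.

We use the provenance-tracking interpretation $\pi_{\mathfrak A}$ into $\mathbb N[X,\bar X]$ that gives every true $\tau$-literal its own token and maps false ones to 0. Equalities, background facts and their negations are untracked: they are mapped to their truth values.

A proof tree selects one child at each disjunction and existential quantifier, takes all children at each conjunction and universal quantifier, and has only true leaves. By [11, Sect. 3.5], $\pi_{\mathfrak A}[\![\psi]\!]$ is the sum, over all proof trees, of the product of the values at the leaves.

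**Definition 1.** The **cost** $\operatorname{cost}(\psi,\mathfrak A)$ is the least degree of a monomial of $\pi_{\mathfrak A}[\![\psi]\!]$, and $\infty$ if there is none.

Thus a true literal costs 1 if it is tracked and 0 otherwise. Costs are minimised at $\vee,\exists$ and added at $\wedge,\forall$.

**Definition 2.** A **rewriting** of a $\tau$-sentence $\varphi$ is a first-order sentence $\psi$, possibly with a background, that has the same finite models as $\varphi$. The **proof exponent** $\operatorname{pe}(\varphi)$ is the infimum of all $c\geq0$ such that some rewriting without background has cost $O(n^c)$ on all $n$-element models. We write $\operatorname{pe}_<(\varphi)$ when the order of $[n]$ is allowed as background, and $\operatorname{pe}_{\rm arb}(\varphi)$ when every background is allowed.

Clearly $\operatorname{pe}_{\rm arb}\le\operatorname{pe}_<\le\operatorname{pe}$.

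## 3 Provenance in Random Databases

Fix $\alpha:\tau\to\mathbb R_{>0}$. The random structure $\mathfrak G$ on $[n]$ contains each fact $R\bar a$ independently with probability $n^{-\alpha(R)}$. *Almost surely* means with probability tending to 1 as $n\to\infty$.

For a finite set $H$ of facts, let $V(H)$ be the set of elements occurring in $H$, and put
$$\alpha(H):=\sum_{R\bar a\in H}\alpha(R),\qquad \Delta(H):=|V(H)|-\alpha(H),\qquad w(H):=n^{-\alpha(H)}.$$
We call $w(H)$ the *weight* of $H$. The expected number of copies of $H$ in $\mathfrak G$ is $\Theta(n^{\Delta(H)})$.

### 3.1 An Example

Consider the sentence
$$\mathsf{noClique}_k:=\forall x_1\dots\forall x_k\bigvee_{i<j}(x_i=x_j\vee\neg Ex_ix_j).$$
Let $k=4$ and $2/3<\alpha<1$. The sentence is almost surely true, and its cost is $\Theta(n^4)$.

We can do better by moving the quantifiers inwards and testing the pairs in the order $12,13,23,14,24,34$. A branch of the proof tree ends as soon as an edge is missing. The expected numbers of tests at the six stages have exponents
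$$2,\quad 3-\alpha,\quad 3-2\alpha,\quad 4-3\alpha,\quad 4-4\alpha,\quad 4-5\alpha .$$
The cost drops to about $n^{3-\alpha}$. This still exceeds the number $n^2$ of true literals, and we shall see that it cannot be improved.

### 3.2 A Characterization

**Definition 3.** Let $P$ be a finite $\tau$-structure. A **plan** for $P$ is a sequence $e_1,\dots,e_r$ of distinct facts of $P$ such that $\Delta(H_r)<0$, where $H_i:=\{e_1,\dots,e_i\}$. Its **width** is
$$\max_{1\le i\le r}\bigl(|V(H_i)|-\alpha(H_{i-1})\bigr).$$
Let $\lambda_\alpha(P)$ be the least width of a plan, and $\infty$ if there is no plan. We call $\alpha$ **generic** for $P$ if $\Delta(H)\ne0$ for every non-empty set $H$ of facts of $P$.

An *obstruction* of a universal sentence $\varphi$ with $k$ quantifiers is a structure with at most $k$ elements that falsifies $\varphi$. Up to isomorphism there are finitely many, and a structure satisfies $\varphi$ if, and only if, it contains no induced copy of one.

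**Theorem 1.** *Let $\varphi$ be a non-valid universal sentence that is almost surely true in $\mathfrak G$, and let $\alpha$ be generic for its obstructions. Let $\lambda$ be the maximum of $\lambda_\alpha(P)$ over all obstructions $P$. Then $\lambda$ is finite, and the following hold.*

1. *There is a universal rewriting $\psi$ of $\varphi$, without background, such that for every $\varepsilon>0$ almost surely $\operatorname{cost}(\psi,\mathfrak G)\le n^{\lambda+\varepsilon}$.*
2. *For every rewriting $\psi$ of $\varphi$, with any background, and every $\varepsilon>0$, almost surely $\operatorname{cost}(\psi,\mathfrak G)\ge n^{\lambda-\varepsilon}$.*

The lower bound only needs $\psi$ to imply $\varphi$. We prove it in Sect. 4 in the following form.

**Theorem 2.** *Let $\alpha$ be generic for $P$. Let $\psi$ be a first-order sentence, with any background, that is false in every finite structure containing an induced copy of $P$. Then for every real $c<\lambda_\alpha(P)$, almost surely $\operatorname{cost}(\psi,\mathfrak G)>n^c$.*

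*Proof of Theorem 1 from Theorem 2.* The sentence $\varphi$ has cost $O(n^k)$ on its models and is almost surely true. By Theorem 2, every obstruction therefore has a plan, so $\lambda$ is finite. Claim 2 is immediate.

For Claim 1, fix an obstruction $P$ and an optimal plan $e_1,\dots,e_r$, and regard the elements of $P$ as variables. Let $\bar y_i$ list $V(H_i)\setminus V(H_{i-1})$, and let $\mathsf{eq}_i$ be the disjunction of all equalities between distinct variables in $V(H_i)$. Let $\vartheta_{r+1}$ be a universal formula saying that the assignment to $V(H_r)$ does not extend to an embedding of $P$ as an induced substructure. Put
$$\vartheta_i:=\forall\bar y_i\,(\mathsf{eq}_i\vee\neg e_i\vee\vartheta_{i+1}).$$
Then $\vartheta_1$ says that there is no induced copy of $P$. Let $\psi$ be the conjunction of these sentences over all obstructions.

Since $\Delta(H_r)<0$, almost surely $\mathfrak G$ contains no copy of $H_r$. The proof tree that always selects the first true disjunct then never reaches $\vartheta_{r+1}$. At stage $i$ it has at most one tracked leaf for each injection $V(H_i)\to[n]$ that maps $H_{i-1}$ into $\mathfrak G$. The expected number of these injections is at most $n^\lambda$, and Markov's inequality completes the proof. ∎

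## 4 The Lower Bound

Suppose that $\psi$ has a short proof tree in $\mathfrak G$. We shall show that every small minimal set of insertions falsifying a suitable approximation of $\psi$ can be assembled one fact at a time, with all intermediate stages taken from a short list. A randomly placed copy of $P$ cannot be assembled in this way.

We work with propositional formulas. These are trees of AND and OR gates of unbounded fan-in, whose leaves are constants or $\tau$-literals over $[n]$. Leaves count as gates of height 0, and we identify a gate with its subformula. Cost is defined by the rules in Sect. 2. A sequence of formulas $F=(F_n)$ is **shallow** if it has polynomial size and bounded height. Expanding the quantifiers of $\psi$ and evaluating the untracked literals gives a shallow sequence with the same costs as $\psi$.

### 4.1 From Cost to Formal Degree

The **formal degree** $\deg v$ of a gate (cf. [23]) is 1 for literals and 0 for constants. It is the maximum over the children at an OR gate and the sum at an AND gate.

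Low cost does not imply low formal degree, because it depends on the input which children of an AND gate are expensive. We use polynomial hash functions [24] to spread the expensive children over many buckets. Those in one bucket can then be named by a disjunction of polynomial size.

**Proposition 1.** *Let $F$ be shallow, $c\ge0$ and $\varepsilon>0$. There is a shallow $F'$ with $\deg F'=O(n^{c+\varepsilon})$ such that for all $\mathfrak A$,*
$$\operatorname{cost}(F,\mathfrak A)\le n^c\ \Longrightarrow\ \mathfrak A\models F'\ \Longrightarrow\ \mathfrak A\models F .$$

*Proof.* Propagating constants does not change costs. If $F$ becomes a constant we are done, so assume that it has no constants. Every gate then has cost at least 1.

Let $d$ bound the height of $F$, put $\eta:=\varepsilon/(2d+1)$, and let $b\ge2$ be a power of two with $n^\eta\le b\le2n^\eta$. Put $J:=\lceil c/\eta\rceil$ and $C:=J+4$. Choose a constant $K\ge J+3$ such that $F$ has at most $b^K$ gates. Identify the gates with distinct elements of the field with $b^K$ elements, and the field with the set of words $[b]^K$. Let $\mathcal H$ be the set of polynomials of degree less than $C$ over this field. It has polynomial size, and a random member takes independent uniform values on any $C$ distinct gates.

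For each gate $v$ of height $h$ and each $0\le j\le J$, we construct a formula $v^j$ such that

- (i) $v^j$ implies $v$;
- (ii) $\deg v^j=O(b^{j+2h})$;
- (iii) $v^j$ is true whenever $v$ has cost at most $b^j$.

For a literal put $v^j:=v$. For an OR gate let $v^j$ be the disjunction of $u^j$ over its children $u$.

Let $v$ be an AND gate with set of children $U$. For $g\in\mathcal H$ and a word $s\in[b]^i$, let $U_s$ be the set of $u\in U$ such that $g(u)$ begins with $s$. For $Z\subseteq U$ define $T_g(s,Z)$ to be the truth value of "$U_s\subseteq Z$" if $i=j+3$. For $i\le j+2$ put
$$T_g(s,Z):=\bigvee_{\substack{X\subseteq U_s\\|X|<C}}\Bigl(\ \bigwedge_{u\in X}u^{\min(j,\,j+2-i)}\ \wedge\bigwedge_{a\in[b]}T_g(sa,Z\cup X)\Bigr).$$
Let $v^j$ be the disjunction, over all $g\in\mathcal H$, of $T_g(s,\varnothing)$ for the empty word $s$. All fan-ins are polynomial and the height is bounded.

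By downward induction on $i$, the formula $T_g(s,Z)$ implies every $u\in U_s\setminus Z$. This gives (i). The largest degree $t_i$ of such a formula with $|s|=i$ satisfies $t_{j+3}=0$ and $t_i\le O(b^{j+2h-i})+b\,t_{i+1}$. This gives (ii).

For (iii), fix an input on which $v$ has cost at most $b^j$. For $u\in U$ let $\ell(u)\in\{0,\dots,j\}$ be least such that $u$ has cost at most $b^{\ell(u)}$. Put $Y_i:=\{u:\ell(u)=j+2-i\}$. Each member of $Y_i$ costs more than $b^{j+1-i}$, so $|Y_i|\le b^{i-1}$. For random $g$, the probability that $|U_s\cap Y_i|\ge C$ for some $s\in[b]^i$ is at most
$$b^i\,|Y_i|^C\,b^{-iC}\le b^{i-C}.$$
These bounds sum to less than 1 over $i\le j+2\le C-2$. Hence for some $g$ we may select $X=U_s\cap Y_{|s|}$ at every word $s$. The selected formulas $u^{\ell(u)}$ are true by induction. For $|s|=j+3$, every member of $U_s$ has been selected at a prefix of $s$. Thus $v^j$ is true.

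Finally let $F':=v^J$ for the root $v$. We have $b^J\ge n^c$ and $b^{J+2d}=O(n^{c+\varepsilon})$. ∎

### 4.2 Random Databases Have Few Minimal Repairs

**Definition 4.** A set $M$ of facts is **critical** for $v$ at $\mathfrak A$ if $\mathfrak A\models v$ and $M$ is inclusion-minimal with $\mathfrak A\cup M\not\models v$. Let $m\ge1$ and $W\ge1$. We call $\mathfrak A$ **$(m,W)$-tame** for $F$ if, for every gate $v$ and every set $B$ of at most $m$ facts, the critical sets for $v$ at $\mathfrak A\cup B$ of size at most $m$ have total weight at most $W$.

In the terminology of [11, Sect. 7], critical sets are the minimal repairs for $\neg v$ that only insert facts. They are non-empty and disjoint from $\mathfrak A$.

We use Håstad's switching lemma [12] in the form stated in [19, Sect. 4.4]. A $p$-random restriction independently leaves each variable free with probability $p$, and otherwise gives it a uniformly random value. The lemma says that under such a restriction a DNF or CNF of width at most $t$ has decision tree depth at least $s$ with probability at most $(5pt)^s$.

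**Proposition 2.** *Let $F$ be shallow, $m\ge1$ and $\eta>0$. Almost surely, $\mathfrak G$ is $(m,n^\eta)$-tame for $F$.*

*Proof.* Let $d\geq1$ bound the height of $F$, and let $Q=n^{O(1)}$ be the number of sets of at most $m$ facts. Fix $v$ and $B$, and let $f$ be $v$ with the facts in $B$ set to true. The critical sets for $v$ at $\mathfrak G\cup B$ are those for $f$ at $\mathfrak G$. Let $W_f$ be the total weight of those of size at most $m$.

Put $\rho:=n^{-\eta/(2m)}$. For large $n$ we can generate $\mathfrak G$, together with a further set $S$, in two stages. First put each fact $e$ into a set $U$ with probability $2w(\{e\})/(1-\rho)$. Then put each $e\in U$ into $S$ with probability $\rho$, into $\mathfrak G$ with probability $(1-\rho)/2$, and into neither otherwise. All choices are independent. Then $\mathfrak G$ has the right distribution. Given $\mathfrak G$, the facts $e\notin\mathfrak G$ lie in $S$ independently, each with probability at least $\rho\,w(\{e\})$.

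Given $U$, the function $Y\mapsto f(\mathfrak G\cup Y)$ on subsets of $S$ is a $\rho$-random restriction of $f$ with the facts outside $U$ set to false. View it as the result of $d$ successive $\rho^{1/d}$-random restrictions. A gate whose children have decision trees of depth at most $t$ is a DNF or CNF of width at most $t$. Applying the switching lemma level by level, we find that the function has a decision tree of depth at most $t$, except with probability at most
$$\beta:=|F|\,(5t\rho^{1/d})^t.$$
Call the exceptional event *bad*, and choose the constant $t$ so large that $|F|\,Q^2\beta\to0$.

If the bad event does not occur, the function depends on at most $2^t$ facts. Every critical set contained in $S$ consists of such facts, so there are at most $C:=2^{2^t}$ of them. Taking the expected number of critical sets of size at most $m$ inside $S$, conditional on $\mathfrak G$, we obtain
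$$\rho^mW_f\le C+Q\cdot\Pr[\text{bad}\mid\mathfrak G].$$
By Markov's inequality, the last term exceeds 1 with probability at most $Q\beta$. Otherwise $W_f\le(C+1)n^{\eta/2}\le n^\eta$ for large $n$. A union bound over the at most $|F|\,Q$ pairs $(v,B)$ finishes the proof. ∎

### 4.3 Assembling Repairs One Fact at a Time

A **step** is a pair $(D,e)$ consisting of a set of facts and a fact. The weight of a set $L$ of steps is $w(L):=\sum_{(D,e)\in L}w(D)$. We say that $L$ **covers** $M$ if $M$ has an enumeration $e_1,\dots,e_r$ such that $(\{e_1,\dots,e_{i-1}\},e_i)\in L$ for all $i$.

**Proposition 3.** *Let $\mathfrak A$ be $(m,W)$-tame for $F$. Let $v$ be a gate of height $h$, and let $B$ be a set of at most $m$ facts with $\mathfrak A\cup B\models v$. There is a set $L(v,B)$ of steps with*
$$w(L(v,B))\le(mW^m)^h\deg v$$
*that covers every critical set $M$ for $v$ at $\mathfrak A\cup B$ with $|B|+|M|\le m$.*

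*Proof.* We use induction on $h$, for all $B$ simultaneously.

*Leaves.* If $v$ is a negative literal $\neg e$, its only critical set is $\{e\}$, and we take the single step $(\varnothing,e)$. Other true leaves have no critical sets, and we take no steps.

*AND gates.* A critical set for $v$ falsifies some child, while its proper subsets falsify none. It is therefore critical for that child. We take the union of the sets $L(u,B)$ over all children $u$.

*OR gates.* For each $D$ with $\mathfrak A\cup B\cup D\models v$, fix a child $u_D$ that is true in this structure. Put $\mathcal D_0:=\{\varnothing\}$. Let $\mathcal D_{i+1}$ consist of all sets $D\cup N$ such that

- $D\in\mathcal D_i$ and $N$ is critical for $u_D$ at $\mathfrak A\cup B\cup D$;
- $|B|+|D\cup N|\le m$ and $\mathfrak A\cup B\cup D\cup N\models v$.

Here $N$ is disjoint from $D$, so $w(D\cup N)=w(D)w(N)$. By tameness, $\mathcal D_i$ has total weight at most $W^i$. Define
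$$L(v,B):=\bigl\{(D\cup D',e):\ i<m,\ D\in\mathcal D_i,\ (D',e)\in L(u_D,B\cup D),\ D\cap D'=\varnothing\bigr\}.$$
Since $\deg u_D\le\deg v$, its weight is at most $\sum_{i<m}W^i(mW^m)^{h-1}\deg v$, which is within the required bound.

Let $M$ be critical for $v$ at $\mathfrak A\cup B$, with $|B|+|M|\le m$. Start with $D_0:=\varnothing$, and suppose that $D_i\in\mathcal D_i$ is a proper subset of $M$. The child $u_{D_i}$ is true in $\mathfrak A\cup B\cup D_i$ and false in $\mathfrak A\cup B\cup M$. It therefore has a critical set $N_i\subseteq M\setminus D_i$ at $\mathfrak A\cup B\cup D_i$. Put $D_{i+1}:=D_i\cup N_i$. By minimality of $M$, either $D_{i+1}=M$ or $D_{i+1}\in\mathcal D_{i+1}$.

We reach $M$ after at most $m$ rounds. By induction, $L(u_{D_i},B\cup D_i)$ covers $N_i$. Concatenating these enumerations shows that $L(v,B)$ covers $M$. ∎

Note that the fan-in of the OR gates does not enter the bound.

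### 4.4 Proof of Theorem 2

Every plan has width at least 1, so we may assume $c\ge0$. Choose $\varepsilon>0$ with $c+3\varepsilon\le\lambda_\alpha(P)$, and let $m\ge1$ bound the number of facts of $P$. Apply Proposition 1 to the expansion of $\psi$, obtaining $F'$ of height at most $d$. It suffices to show that $F'$ is almost surely false in $\mathfrak G$.

Choose $\eta>0$ such that $\eta md\le\varepsilon$, and such that $\eta<\Delta(H)$ for all sets $H$ of facts of $P$ with $\Delta(H)>0$. Call a structure *good* if it satisfies $F'$ and is $(m,n^\eta)$-tame for $F'$. By Proposition 2, it suffices to show that $\mathfrak G$ is good with probability $o(1)$.

Fix a good $\mathfrak G$. Proposition 3 gives a set $L$ of steps with $w(L)=O(n^{c+2\varepsilon})$ that covers all critical sets for $F'$ at $\mathfrak G$ of size at most $m$. We claim that every injection $\iota$ from the universe of $P$ to $[n]$ has one of the following properties.

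- (a) Some fact of $\mathfrak G$ has all its elements in the image of $\iota$.
- (b) For some set $H$ of facts of $P$ with $\Delta(H)>0$, the set $\iota H$ is critical for $F'$ at $\mathfrak G$.
- (c) For some set $H$ of facts and some fact $e$ of $P$ with $|V(H\cup\{e\})|-\alpha(H)\ge c+3\varepsilon$, we have $(\iota H,\iota e)\in L$.

Suppose that (a) fails. Then $\mathfrak G\cup\iota P$ contains an induced copy of $P$, so it falsifies $\psi$ and hence $F'$. Thus $\iota H$ is critical for some non-empty set $H$ of facts of $P$. If (b) fails too, genericity gives $\Delta(H)<0$. The enumeration by which $L$ covers $\iota H$ then comes from a plan for $P$. This plan has width at least $c+3\varepsilon$, which gives (c).

Now let $\iota$ be uniformly random. It maps a given set $H$ onto a prescribed set of facts with probability $O(n^{-|V(H)|})$, and it preserves weights. By tameness, at most $n^{\eta+\alpha(H)}$ critical sets of size at most $m$ have weight $n^{-\alpha(H)}$. So each $H$ contributes $O(n^{\eta-\Delta(H)})=o(1)$ to the probability of (b). Likewise, at most $w(L)\,n^{\alpha(H)}$ steps $(D,e')\in L$ have $w(D)=n^{-\alpha(H)}$. So each pair $(H,e)$ contributes
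$$O\bigl(w(L)\,n^{\alpha(H)-|V(H\cup\{e\})|}\bigr)=O(n^{-\varepsilon})$$
to the probability of (c). There are boundedly many choices of $H$ and $e$, and the estimates are uniform over good $\mathfrak G$.

For independent random $\mathfrak G$ and $\iota$ we conclude that $\Pr[\mathfrak G\text{ is good}]\le\Pr[\text{(a)}]+o(1)$. There are boundedly many possible facts on the image of $\iota$, and each is present with probability $o(1)$. Hence $\Pr[\text{(a)}]=o(1)$. ∎

### 4.5 Exponents Cannot Be Removed

**Corollary 1.** *Let $k\ge4$, let $\varepsilon>0$, and put $c_k:=\lfloor k^2/4\rfloor/(k-1)$, so that $c_k\ge(k+1)/4$. Let $\psi$ be a rewriting of $\mathsf{noClique}_k$, with any background. For all large $n$ there is an $n$-element model $\mathfrak A$ such that every monomial of $\pi_{\mathfrak A}[\![\psi]\!]$ has degree at least $n^{c_k+1-\varepsilon}$ and contains a token with exponent at least $n^{c_k-1-\varepsilon}$.*

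*Proof.* Let $P$ have universe $[k]$ and the facts $Eij$ for $i<j$. Choose an irrational $\alpha$ with $2/(k-1)<\alpha<2/(k-2)$. Then $\alpha$ is generic, and $\mathsf{noClique}_k$ is almost surely true since $k-\alpha\binom k2<0$.

A non-empty set of facts of $P$ on $j<k$ elements has $\Delta\ge j-\alpha\binom j2>0$. So every plan reaches all $k$ elements. Take $j=\lceil k/2\rceil$. The first stage at which a plan has more than $j$ elements shows that its width is at least $j+1-\alpha\binom j2$. As $\alpha$ tends to $2/(k-1)$, this tends to $1+j(k-j)/(k-1)=1+c_k$.

Theorem 2 now gives the bound on the degree. The bound on the exponent follows because $\pi_{\mathfrak A}$ uses only $n^2$ tokens. ∎

For $k=4$, every proof tree in these models uses some literal at least $n^{1/3-\varepsilon}$ times.

## 5 Denial Constraints in the Worst Case

Let $\Gamma$ be a non-empty simple graph without isolated vertices. Orient its edges arbitrarily, take a separate binary symbol $E_{uv}$ for each edge, and put
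$$\varphi_\Gamma:=\forall\bar x\bigvee_{uv\in E(\Gamma)}\neg E_{uv}x_ux_v .$$
A tuple violating this constraint is called a *match*.

A path decomposition of $\Gamma$ is a sequence of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex are consecutive. The *pathwidth* $\operatorname{pw}(\Gamma)$ is the least $p$ for which bags of size at most $p+1$ suffice. The *tree-depth* $\operatorname{td}(\Gamma)$ is the least number of levels of a rooted forest on the vertices of $\Gamma$ in which every edge of $\Gamma$ joins a vertex to an ancestor.

All three proof exponents are monotone under taking subgraphs. Indeed, replace the atoms of the deleted edges in a rewriting by $\top$, and their negations by $\bot$. This gives a rewriting for the subgraph and does not increase costs.

### 5.1 With an Order: Pathwidth

**Theorem 3.** *If $\Gamma$ has maximum degree $\delta$, then*
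$$\frac{\operatorname{pw}(\Gamma)+1}{\delta}\le\operatorname{pe}_{\rm arb}(\varphi_\Gamma)\le\operatorname{pe}_<(\varphi_\Gamma)\le\operatorname{pw}(\Gamma)+1 .$$

*Proof. Upper bound.* We let a proof tree close a branch by exhibiting a lexicographically smaller partial match that serves equally well. This is the idea of lexicographic symmetry breaking [6].

Let $p=\operatorname{pw}(\Gamma)$. Number the vertices $1,\dots,k$ by their first appearance in an optimal path decomposition. Let $S_i$ be the set of vertices $j\le i$ with a neighbour greater than $i$. For $i<k$, the first bag containing $i+1$ includes $S_i$, so $|S_i|\le p$ (cf. [15]).

Let $\mathsf{match}_i(x_1,\dots,x_i)$ be the conjunction of the atoms $E_{uv}x_ux_v$ with $u,v\le i$. Put $\vartheta_{k+1}:=\bot$ and
$$\mathsf{better}_i:=\exists y_1\dots\exists y_i\Bigl(\bar y<_{\rm lex}(x_1,\dots,x_i)\wedge\bigwedge_{j\in S_i}y_j=x_j\wedge\mathsf{match}_i(\bar y)\Bigr),$$
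$$\vartheta_i:=\forall x_i\,(\neg\mathsf{match}_i\vee\mathsf{better}_i\vee\vartheta_{i+1}).$$
If there is no match, then $\vartheta_k$ holds under all assignments, and so $\vartheta_1$ is true. Otherwise consider the lexicographically least match. None of its prefixes satisfies $\mathsf{better}_i$, since exchanging the prefix would give a smaller match. It therefore falsifies $\vartheta_k,\dots,\vartheta_1$ in turn. Thus $\vartheta_1$ is a rewriting of $\varphi_\Gamma$.

In a model, let the proof tree select the first true one of the three disjuncts. It enters $\vartheta_{i+1}$ only at tuples satisfying $\mathsf{match}_i\wedge\neg\mathsf{better}_i$. Such a tuple is determined by its entries in $S_i$, so there are at most $n^p$ of them. Each has $n$ extensions, and closing a branch has bounded cost. The total cost is $O(n^{p+1})$.

*Lower bound.* By monotonicity we may assume that $\Gamma$ is connected, with $k$ vertices. Let $P$ be the structure with the facts $E_{uv}uv$, which we identify with the edges. We perturb the random-walk weighting used in [17, 16]. For $0<\gamma<1/(\delta k)$ put
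$$\alpha(E_{uv}):=(1+\gamma)\Bigl(\frac1{\deg_\Gamma u}+\frac1{\deg_\Gamma v}\Bigr).$$
The set of all edges has $\Delta=-\gamma k$. The expected number of matches is $n^{-\gamma k}$, so $\varphi_\Gamma$ is almost surely true.

For a set $H$ of edges, let $\partial H$ be the set of vertices incident both to $H$ and to its complement. Then
$$\Delta(H)\ \ge\sum_{v\in V(H)}\Bigl(1-\frac{\deg_Hv}{\deg_\Gamma v}\Bigr)-\gamma k\ \ge\ \frac{|\partial H|}{\delta}-\gamma k .$$
This is positive for every non-empty proper subset of the edges. Hence $\alpha$ is generic, and every plan $e_1,\dots,e_r$ lists all edges.

Put $X_i:=\partial H_{i-1}\cup(V(H_i)\setminus V(H_{i-1}))$. A vertex lies in $X_i$ exactly when $i$ is between the indices of its first and last edges, inclusive. So the $X_i$ form a path decomposition. Moreover,
$$|V(H_i)|-\alpha(H_{i-1})=\Delta(H_{i-1})+|V(H_i)\setminus V(H_{i-1})|\ge|X_i|/\delta-\gamma k .$$
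Thus $\lambda_\alpha(P)\ge(\operatorname{pw}(\Gamma)+1)/\delta-\gamma k$. Apply Theorem 2 and let $\gamma$ tend to 0. ∎

Complete binary trees of height $h$ have pathwidth $\Theta(h)$. So even acyclic constraints have unbounded proof exponents, whatever the background.

### 5.2 Without an Order: Long Paths

For paths, Theorem 3 gives $\operatorname{pe}_<\le2$. The order is essential here. The proof uses structures that absorb further pieces without changing their first-order type, a device familiar from preservation theorems in the finite [2, 3]. We write $\equiv_q$ for equivalence up to quantifier rank $q$, and use its characterisation by Ehrenfeucht–Fraïssé games [7].

**Theorem 4.** *If $\Gamma$ contains a path with $m\ge2$ edges, then $\lceil\log_2m\rceil\le\operatorname{pe}(\varphi_\Gamma)\le\operatorname{td}(\Gamma)$.*

*Proof.* Nesting the quantifiers along an optimal forest gives a rewriting of quantifier rank $\operatorname{td}(\Gamma)$, which proves the upper bound. For the lower bound, we may assume that the constraint is $\neg\exists x_0\dots\exists x_m\bigwedge_{l=1}^mE_lx_{l-1}x_l$. Let $\psi$ be a rewriting without background, of quantifier rank $q$.

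*The structures.* For $0\le l\le m$, an *$l$-gadget* is a finite loop-free structure with a distinguished root that has no $E_1$-fact unless $l=0$, and no $E_m$-fact unless $l=m$. Choose one $l$-gadget from each of the finitely many $\equiv_q$-classes of $l$-gadgets, with the root as a parameter. Take $2q$ copies of each and identify all the roots. Call the result $U_l$, with root $r_l$.

Let $\mathfrak B$ be the disjoint union of $U_0,\dots,U_m$, together with the facts $E_lr_{l-1}r_l$. For $j-i\ge2$, let $\mathfrak B_{ij}$ be the substructure obtained by deleting all $U_l$ with $i<l<j$. Then $\mathfrak B$ has a match. The structure $\mathfrak B_{0m}$ has none, since no component contains both an $E_1$-fact and an $E_m$-fact.

Fix $N\ge q$. For a structure $\mathfrak C$, let $\mathfrak C^*$ have universe $C\times[N+q]$, with facts determined by the first coordinates. This preserves the presence and the absence of matches. Any permutation of elements with the same first coordinate is an automorphism.

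Let $i\le i'$ and $j'\le j$ with $j'-i'\ge2$. For every tuple $\bar a$ of at most $q$ elements of $\mathfrak B_{ij}^*$ we have
$$(\mathfrak B_{ij}^*,\bar a)\equiv_q(\mathfrak B_{i'j'}^*,\bar a).\tag{1}$$
To see this, note that $\mathfrak B_{i'j'}$ arises from $\mathfrak B_{ij}$ by attaching an $i$-gadget at $r_i$ and a $j$-gadget at $r_j$. For each of these two gadgets, at least $q$ equivalent ones are already attached at the same root and contain no parameter outside that root. Duplicator therefore wins the $q$-round game by pairing up equivalent gadgets as they are entered. On the starred structures she also copies the second coordinates.

*Bounding universal choices.* For each subformula $\vartheta(\bar x)$ of $\psi$ and each $k\ge0$ we define a formula $\vartheta^{[k]}(\bar x)$ of the same quantifier rank. Let $\vartheta^{[0]}$ be $\vartheta$ with all tracked literals replaced by $\bot$. For $k\ge1$, the translation fixes literals and constants, commutes with $\wedge,\vee,\exists$, and satisfies
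$$(\forall y\,\chi)^{[k]}:=\forall y\,\bigl((y\in\bar x\wedge\chi^{[k]})\vee(y\notin\bar x\wedge\chi^{[k-1]})\bigr),$$
where $\bar x$ lists the free variables of $\forall y\,\chi$ and $y\in\bar x$ abbreviates a disjunction of equalities.

**Claim A.** *If $\vartheta^{[k]}(\bar a)$ is false in $\mathfrak C^*$, then $\vartheta(\bar a)$ has cost at least $N^k$ there.*

For $k=0$, the hypothesis says that there is no proof tree without tracked leaves. For $k\ge1$ we use induction on $\vartheta$, where only the universal step needs an argument. If the failure occurs at an element of $\bar a$, the induction hypothesis applies directly. Otherwise $\chi^{[k-1]}(\bar a,b)$ fails for some $b\notin\bar a$. By symmetry it fails for at least $N$ elements $b$, each of which contributes cost at least $N^{k-1}$.

**Claim B.** *Let $j-i\ge2$ and $j-i>2^{k-1}$. If $\mathfrak B_{ij}^*\models\vartheta^{[k]}(\bar a)$, then $\mathfrak B^*\models\vartheta(\bar a)$.*

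The formula $\vartheta^{[0]}$ implies $\vartheta$ and mentions only equality. On universes with at least $2q$ elements, its truth depends only on the equalities among its arguments. This settles $k=0$.

For $k\ge1$ we use induction on $\vartheta$, for all $i,j,k$ simultaneously. Since $\mathfrak B_{ij}^*$ is an induced substructure of $\mathfrak B^*$, again only $\vartheta=\forall y\,\chi$ needs an argument. Let $b\in\mathfrak B^*$. We show that $\mathfrak B^*\models\chi(\bar a,b)$.

- If $b\in\bar a$, the induction hypothesis applies directly.
- If $b\notin\bar a$ and $k=1$, then $\chi^{[0]}(\bar a,b')$ holds for all $b'\notin\bar a$ in $\mathfrak B_{ij}^*$. Hence $\chi^{[0]}(\bar a,b)$ holds in $\mathfrak B^*$.
- If $b\notin\bar a$ and $k\ge2$, let the first coordinate of $b$ lie in $U_l$. If $i<l<j$, let $(i',j')$ be the longer of the intervals $(i,l)$ and $(l,j)$. Otherwise put $(i',j'):=(i,j)$. Then $b\in\mathfrak B_{i'j'}^*$ and $j'-i'>2^{k-2}\ge1$. By (1), $\vartheta^{[k]}(\bar a)$ holds in $\mathfrak B_{i'j'}^*$, and hence so does $\chi^{[k-1]}(\bar a,b)$. The induction hypothesis applies.

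Now put $k:=\lceil\log_2m\rceil$, so that $m>2^{k-1}$. Since $\mathfrak B^*\not\models\psi$, Claim B shows that $\psi^{[k]}$ is false in $\mathfrak B_{0m}^*$. This structure is a model of $\psi$ with $\Theta(N)$ elements, and by Claim A the cost of $\psi$ in it is at least $N^k$. ∎

### 5.3 The Classification

We combine Theorems 3 and 4 with three results from graph theory. The notations $\tilde\Omega$ and $\tilde O$ hide polylogarithmic factors.

- A graph of pathwidth at least $th+2$ has treewidth at least $t$ or contains a subdivision of a complete binary tree of height $h+1$ [10].
- A graph of treewidth $t$ has a topological minor of maximum degree at most 3 and treewidth $\tilde\Omega(t)$ [4].
- A graph of pathwidth less than $a$ with no path on $2^b$ vertices has tree-depth at most $10ab$ [13].

**Corollary 2.** *For the constraints $\varphi_\Gamma$,*
$$\tilde\Omega\bigl(\operatorname{pw}(\Gamma)^{1/2}\bigr)\le\operatorname{pe}_{\rm arb}(\varphi_\Gamma)\le\operatorname{pe}_<(\varphi_\Gamma)\le\operatorname{pw}(\Gamma)+1,$$
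$$\tilde\Omega\bigl(\operatorname{td}(\Gamma)^{1/3}\bigr)\le\operatorname{pe}(\varphi_\Gamma)\le\operatorname{td}(\Gamma).$$

*Proof.* By the first two results, $\Gamma$ has a subgraph of maximum degree at most 3 and pathwidth $\tilde\Omega(\operatorname{pw}(\Gamma)^{1/2})$. Monotonicity and Theorem 3 give the first line.

Now put $x:=\operatorname{pe}(\varphi_\Gamma)$. The first line gives $\operatorname{pw}(\Gamma)=\tilde O(x^2)$, and by Theorem 4 every path in $\Gamma$ has at most $2^x$ edges. The third result yields $\operatorname{td}(\Gamma)=\tilde O(x^3)$. The proof of the upper bound in Theorem 4 applies to every $\Gamma$. ∎

## 6 Further Questions

Our exponents are exact for random databases, but in general not for the worst case. We do not know whether $\operatorname{pe}_<(\varphi_\Gamma)=\operatorname{pw}(\Gamma)+1$ and $\operatorname{pe}(\varphi_\Gamma)=\operatorname{td}(\Gamma)$ always hold.

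Theorem 2 applies to every first-order property that excludes some induced pattern, but our matching upper bound needs a universal sentence. For a fixed sentence, almost sure semiring valuations have been studied in [8]. It would be interesting to determine the optimum over all rewritings for sentences with quantifier alternations, and for the fixed-point provenance of [9], where the switching lemma is no longer available.
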